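# A SHORT CONVERGENCE PROOF FOR THE HSS ITERATION ON GENERALIZED SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benzi and Golub proved that the symmetric/skew-symmetric splitting (HSS) iteration converges for every positive shift on saddle point systems with a positive real leading block, a constraint block of full row rank, and a symmetric positive semidefinite trailing block. We prove this theorem, under the same assumptions, by taking norms in the two half-steps and then adding their first block rows. The argument shows directly that the error tends to zero and needs no analysis of eigenvalues of modulus one. The same two relations also bound the rate of convergence.

**Key words.** HSS iteration, saddle point problems, unconditional convergence, energy method

**AMS subject classifications.** Primary, 65F10; Secondary, 15A06

## 1. Introduction.

This note concerns the iterative solution of the block linear system

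$$
\begin{bmatrix} A & B^T\\ -B & C\end{bmatrix}\begin{bmatrix}u\\ p\end{bmatrix}=\begin{bmatrix}f\\ -g\end{bmatrix},\qquad\text{or}\qquad \mathcal A\mathbf x=\mathbf b, \tag{1.1}
$$

with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{m\times n}$, $C\in\mathbb R^{m\times m}$, and $m\le n$. Our assumptions are the following:

- $A$ is *positive real*, that is, $H=\frac12(A+A^T)$ is positive definite;
- $B$ has rank $m$;
- $C$ is symmetric and positive semidefinite.

Bai, Golub, and Ng [2] introduced the HSS iteration and proved its convergence for matrices with a positive definite symmetric part. Their result does not cover (1.1) when $C$ is singular. Benzi and Golub [4, Theorem 3.1] showed that the three assumptions above nevertheless give convergence for every positive shift. Their proof diagonalizes one Cayley transform, computes an off-diagonal block of another through a Schur complement, and shows that this block has full rank.

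Bai, Golub, and Li [1] later found a necessary and sufficient condition for convergence when the symmetric part is only semidefinite. It provides the simplest earlier route to the theorem that we know. Related work treats preconditioned versions [3], splittings with a nonsymmetric definite part [7, 9, 11], and splittings into two semidefinite matrices [8]. Qi, Ye, and Guan [10] recently proved a two-step contraction estimate for a class of systems from micromagnetics, with $C=O$ and a special nodal structure.

Our proof borrows two classical ideas. The first is the norm identity behind Kellogg's lemma [5], which underlies [2] and is applied to the half-step vector in [8, section 3]. The second is to deduce convergence of one variable from a decreasing energy and then recover the others from the equations. This is familiar from the analysis of Uzawa's method [12], and energy arguments for alternating iterations appear in [6]. Our contribution is the way the proof is closed: the two half-steps on either side of an iterate contain the skew-symmetric term with opposite signs, so that it cancels when they are added. We have not seen the theorem proved in this way.

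Section 2 recalls the iteration. Section 3 contains the proof, which relies on none of the cited results, and compares it with the earlier ones. Section 4 derives a rate bound as a by-product, and section 5 concludes.

## 2. The splitting iteration.

Put $S=\frac12(A-A^T)$. Then $\mathcal A=\mathcal H+\mathcal S$, with

$$
\mathcal H=\begin{bmatrix}H&O\\O&C\end{bmatrix},\qquad
\mathcal S=\begin{bmatrix}S&B^T\\-B&O\end{bmatrix}.
$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. Every real vector $\mathbf x$ satisfies $\langle\mathcal H\mathbf x,\mathbf x\rangle\ge0$ and $\langle\mathcal S\mathbf x,\mathbf x\rangle=0$. Hence $\alpha\mathcal I+\mathcal H$ and $\alpha\mathcal I\pm\mathcal S$ are nonsingular for $\alpha>0$, and the HSS iteration

$$
\begin{cases}
(\alpha\mathcal I+\mathcal H)\,\mathbf x^{k+\frac12}=(\alpha\mathcal I-\mathcal S)\,\mathbf x^{k}+\mathbf b,\\
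(\alpha\mathcal I+\mathcal S)\,\mathbf x^{k+1}=(\alpha\mathcal I-\mathcal H)\,\mathbf x^{k+\frac12}+\mathbf b
\end{cases}\qquad(k=0,1,\dots) \tag{2.1}
$$

is well defined. Its iteration matrix is

$$
\mathcal T_\alpha=(\alpha\mathcal I+\mathcal S)^{-1}(\alpha\mathcal I-\mathcal H)(\alpha\mathcal I+\mathcal H)^{-1}(\alpha\mathcal I-\mathcal S).
$$

For both integer and half-integer $j$, the two blocks of $\mathbf x^j$ are denoted by $u^j\in\mathbb R^n$ and $p^j\in\mathbb R^m$.

## 3. Convergence of the iteration.

**THEOREM 3.1** (Benzi and Golub [4]). *Let $A$ be positive real, let $B$ have rank $m$, and let $C$ be symmetric positive semidefinite. Then for every $\alpha>0$ the spectral radius satisfies $\rho(\mathcal T_\alpha)<1$, and (2.1) converges to the unique solution of (1.1) for every $\mathbf b$ and every $\mathbf x^0$.*

*Proof.* First let $\mathbf b=\mathbf 0$, so that $\mathbf x^k=\mathcal T_\alpha^k\mathbf x^0$. Since $\langle\mathcal S\mathbf x^k,\mathbf x^k\rangle=0$, we may set

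$$
E_k:=\|(\alpha\mathcal I+\mathcal S)\mathbf x^k\|^2=\|(\alpha\mathcal I-\mathcal S)\mathbf x^k\|^2 .
$$

Taking norms in (2.1), expanding the squares, and using that $C$ is semidefinite, we get

$$
\begin{aligned}
E_k-E_{k+1}&=\|(\alpha\mathcal I+\mathcal H)\mathbf x^{k+\frac12}\|^2-\|(\alpha\mathcal I-\mathcal H)\mathbf x^{k+\frac12}\|^2\\
&=4\alpha\langle\mathcal H\mathbf x^{k+\frac12},\mathbf x^{k+\frac12}\rangle\;\ge\;4\alpha\langle Hu^{k+\frac12},u^{k+\frac12}\rangle .
\end{aligned}\tag{3.1}
$$

The sequence $E_k$ is therefore nonincreasing. It is also nonnegative, so its differences tend to zero. As $H$ is positive definite, $u^{k+\frac12}\to0$.

For $k\ge1$, the first block rows of the two half-steps that involve $\mathbf x^k$ are

$$
\begin{aligned}
\alpha u^k+(Su^k+B^Tp^k)&=(\alpha I-H)\,u^{k-\frac12},\\
\alpha u^k-(Su^k+B^Tp^k)&=(\alpha I+H)\,u^{k+\frac12}.
\end{aligned}\tag{3.2}
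$$

Both right-hand sides tend to zero. Adding the two equations gives $u^k\to0$. Either equation then gives $B^Tp^k\to0$, and so $p^k\to0$, because $B^T$ has a left inverse. Thus $\mathcal T_\alpha^k\mathbf x^0\to\mathbf 0$ for every $\mathbf x^0$. In other words $\mathcal T_\alpha^k\to O$, and $\rho(\mathcal T_\alpha)<1$.

Finally, any solution of $\mathcal A\mathbf x=\mathbf b$, viewed as a constant sequence, satisfies (2.1). For $\mathbf b=\mathbf 0$ this sequence must tend to zero, so $\mathcal A$ is nonsingular. For general $\mathbf b$, the errors $\mathbf x^j-\mathcal A^{-1}\mathbf b$ satisfy (2.1) with $\mathbf b=\mathbf 0$, and hence tend to zero. □

**REMARK 3.1.** *The proof does not use the symmetry of $\mathcal H$ or the zero block of $\mathcal S$. It applies word for word to any decompositions $A=P+S$ and $C=Q+R$ in which $S$ and $R$ are skew-symmetric, $P$ is positive real, and $Q+Q^T$ is positive semidefinite. One replaces $H$ by $P$ and $\mathcal H$ by $\operatorname{diag}(P,Q)$, and puts $R$ in the trailing block of $\mathcal S$. Splittings of this kind are studied in* [7, 9, 11].

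We now compare this proof with the earlier ones. Relative to [4], it dispenses with the similarity transformations, the diagonalization, the inversion of a block matrix, and the rank computation for the resulting off-diagonal block. Nonsingularity of $\mathcal A$, which is a separate lemma there, comes out as a consequence.

The criterion of [1] says that, for positive semidefinite $\mathcal H$, the iteration converges exactly when no eigenvector of $\mathcal S$ lies in the null space of $\mathcal H$. Theorem 3.1 follows quickly from it, but the criterion itself has to be proved. Even when reduced to the direction needed here, that route has four steps:

1. Bound the two Cayley transforms to obtain $\rho(\mathcal T_\alpha)\le1$.
2. Analyze the case of equality, to obtain a complex null vector of $\mathcal H$ from an eigenvalue of modulus one.
3. Show that this vector is an eigenvector of the Cayley transform of $\mathcal S$, and invert the transform to see that it is an eigenvector of $\mathcal S$.
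4. Exclude such a vector using the block structure and the rank of $B$.

The proof above keeps the identity behind step 1 and the use of the rank in step 4. Steps 2 and 3, which carry the difficulty caused by a singular $\mathcal H$, are replaced by the addition of the two equations in (3.2). In particular, the term involving $C$ is discarded in (3.1), and its null space is never examined. The argument does depend on the block structure of (1.1), so it does not replace the general criterion of [1].

## 4. Rate of convergence.

This section is not needed for Theorem 3.1. It shows that (3.1) and (3.2) also give quantitative information, which the exclusion of eigenvalues of modulus one does not. The norm is that of [2]. For the special systems mentioned in section 1, an estimate of this type, with a different constant, is due to Qi, Ye, and Guan [10, Theorem 1].

**THEOREM 4.1.** *Under the assumptions of Theorem 3.1, let $\alpha>0$, let $s=\lambda_{\min}(BB^T)^{1/2}>0$, and put*

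$$
\delta=\min_{\mu\in\sigma(H)}\frac{4\alpha\mu}{(\alpha+\mu)^2}>0,\qquad
K=1+\frac{\|B\|^2}{\alpha^2}+\frac{\alpha^2+\|S\|^2}{s^2},
$$

*where $\sigma(H)$ is the spectrum of $H$. Then, in the norm $\|\mathbf x\|_\alpha=\|(\alpha\mathcal I+\mathcal S)\mathbf x\|$,*

$$
\|\mathcal T_\alpha^2\mathbf x\|_\alpha\le(1+2\delta/K)^{-1/2}\,\|\mathbf x\|_\alpha\qquad\text{for all }\mathbf x\in\mathbb R^{n+m}.
$$

*In particular, $\rho(\mathcal T_\alpha)\le(1+2\delta/K)^{-1/4}$, a bound that does not depend on $C$.*

*Proof.* Run (2.1) with $\mathbf b=\mathbf 0$ and $\mathbf x^0=\mathbf x$. Write $u=u^1$, $p=p^1$, $w=Su+B^Tp$, and $F=\alpha^2\|u\|^2+\|w\|^2$. Expanding $v\in\mathbb R^n$ in an orthonormal eigenbasis of $H$ shows that $4\alpha\langle Hv,v\rangle\ge\delta\|(\alpha I\pm H)v\|^2$ for both signs. Hence (3.1) for $k=0,1$ and (3.2) for $k=1$ give

$$
E_0-E_2\ge\delta\left(\|\alpha u+w\|^2+\|\alpha u-w\|^2\right)=2\delta F. \tag{4.1}
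$$

By the Cauchy–Schwarz inequality,

$$
\alpha s\|p\|\le\alpha\|B^Tp\|\le\alpha\|w\|+\|S\|\,\alpha\|u\|\le(\alpha^2+\|S\|^2)^{1/2}F^{1/2}.
$$

Also $\|Bu\|^2\le\|B\|^2F/\alpha^2$. Since the blocks of $\mathcal S\mathbf x^1$ are $w$ and $-Bu$,

$$
E_2\le E_1=\alpha^2\|\mathbf x^1\|^2+\|\mathcal S\mathbf x^1\|^2=F+\alpha^2\|p\|^2+\|Bu\|^2\le KF. \tag{4.2}
$$

Together, (4.1) and (4.2) yield $E_0\ge(1+2\delta/K)E_2$, which is the first assertion. The second follows from the formula $\rho(\mathcal T_\alpha)=\lim_{k\to\infty}\|\mathcal T_\alpha^{k}\|_\alpha^{1/k}$. □

Two steps are necessary for a strict contraction in this norm when $C$ is singular. Indeed, choose $\mathbf x^0$ so that $u^{\frac12}=0$ and $p^{\frac12}$ is a nonzero null vector of $C$. Then the equalities in (3.1) give $E_1=E_0>0$.

## 5. Conclusions.

Under the assumptions of Benzi and Golub, convergence of the HSS iteration follows from two relations read off the algorithm. The energy relation (3.1) forces the first block of the half-step error to zero, and (3.2) determines the whole error from two consecutive such blocks. The same relations bound the rate independently of $C$. We make no claim that this bound is sharp or that minimizing it gives a good value of $\alpha$ in practice.
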